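\documentclass[10pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\dtw}{\delta}

\begin{document}

\title{\LARGE Realizing Every Finite Semi-Metric by the Time-Warp-Invariant Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Identifying time series at dynamic time warping (dtw) distance zero yields a semi-metric, the time-warp-invariant (twi) distance. We ask whether this distance obeys any law beyond the semi-metric axioms. On finite sets it does not: every finite semi-metric is exactly the twi-distance matrix of real-valued time series. We then study how long these time series have to be. Every metric on $n$ points is realized with length $5n$, and some metrics need length $n/2$. Every semi-metric within a factor $\rho$ of a metric is realized with length $O(n^2\rho^2)$, and for every $\rho>1$ some of them need length $n^2/8$. Thus, the worst-case length jumps from linear to quadratic under an arbitrarily small violation of the triangle inequality. For semi-metrics with distances in $[1,\sigma]$, where $2\le\sigma\le\sqrt n$, the worst-case length is $n\sigma^2$ up to a factor $O(\log n)$.
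\end{abstract}

\section{Introduction}

Many time series mining methods access their data only through a matrix of pairwise distances. Examples are nearest-neighbor rules, medoid-based clustering, and kernels obtained by substituting a distance into a radial function. A guarantee for such a method rests on properties shared by all matrices that can occur. For the \emph{dynamic time warping} (dtw) distance, we know mainly which properties fail, most prominently the triangle inequality.

Jain \cite{Jain2019} found a property that holds: having dtw-distance zero is a transitive relation. The quotient by this relation carries the \emph{time-warp-invariant} (twi) distance, which is a semi-metric and equals the dtw-distance between time series without consecutive repetitions. This leaves open whether the list of properties is now complete. We ask:
\begin{enumerate}
\itemsep0em
\item Which matrices are dtw-distance matrices, and which are twi-distance matrices?
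\item How long must time series be in order to produce a given matrix?
\end{enumerate}

Earlier work provides necessary conditions for time series of length at most $L$. Lemire \cite{Lemire2009} proved a tight relaxed triangle inequality with factor $\sqrt L$. Conradi, Kolbe, Psarros, and Rohde \cite{Conradi2024} iterated such an inequality and approximated the dtw-distance on a finite set by a path metric within a factor $O(\sqrt L)$. In the other direction, particular distances and combinatorial problems have been encoded by the dtw-distance, for example in \cite{Braverman2019,Bringmann2015,Kuszmaul2019}. We are not aware of earlier work on realizing an arbitrary prescribed matrix by real-valued time series.

Our answer to the first question is that Jain's list is complete. Apart from symmetry, non-negativity, and a zero diagonal, transitivity of the zero entries is the only constraint on a dtw-distance matrix. Every finite semi-metric is a twi-distance matrix.

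Most of the work goes into the second question. We prove a converse to the approximation by a path metric: if an $n\times n$ matrix deviates from the closest metric by a factor $\rho$, then the shortest length that realizes it exactly lies between $\rho^2/2$ and $270\,n^2\rho^2$. The ratio of the largest to the smallest distance does not enter these bounds. We also determine the worst-case length for three classes of matrices, twice up to a constant and once up to a logarithmic factor (Table~\ref{tab:summary}).

\begin{table}[h]
\centering
\begin{tabular}{l@{\qquad}cc}
\toprule
semi-metrics on $n$ points & some need length & all are realized with length\\
\midrule
metrics & $n/2$ & $5n$\\
within a factor $\rho>1$ of a metric & $n^2/8$ & $270\,n^2\rho^2$\\
distances in $[1,\sigma]$, where $2\le\sigma\le\sqrt n$ & $\Omega(n\sigma^2/\log n)$ & $5n\sigma^2$\\
\bottomrule
\end{tabular}
\caption{Length of exact realizations. All bounds hold for both the dtw- and the twi-distance.}
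\label{tab:summary}
\end{table}

Section~\ref{sec:results} states the results and explains the ideas behind them. Section~\ref{sec:peculiarities} draws consequences for distance-based methods, and Section~\ref{sec:conclusion} concludes. The proofs are collected in the appendix.

\section{Distance Matrices of Time Series}\label{sec:results}

We first introduce three measures of how far a matrix is from a metric and recall the two distances. Then we characterize their matrices and bound the length of a realization.

\subsection{Dissimilarity Matrices}

Throughout, $n\ge2$ and $[n]=\{1,\dots,n\}$. A \emph{dissimilarity matrix} of order $n$ is a symmetric non-negative $n\times n$ matrix $D$ with zero diagonal. It is a \emph{semi-metric} if its off-diagonal entries are positive, a \emph{pseudo-metric} if it satisfies the triangle inequality, and a \emph{metric} if it is both.

The \emph{distortion} $\rho(D)$ is the least $\rho\ge1$ such that $d\le D\le\rho\,d$ holds entrywise for some pseudo-metric $d$. If there is no such number, then $\rho(D)=\infty$. The shortest-path distance of $D$ is the largest pseudo-metric below $D$ and hence an optimal choice of $d$. For a semi-metric $D$ we also define
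\[
\kappa(D)=\max_{i\ne j}\,\max_{k}\frac{|D_{ki}-D_{kj}|}{D_{ij}}
\qquad\text{and}\qquad
\sigma(D)=\frac{\max_{i\ne j}D_{ij}}{\min_{i\ne j}D_{ij}}.
\]
The number $\kappa(D)$ is the constant of $D$ as a strong b-metric \cite{Kirk2014}, and $\sigma(D)$ is the \emph{spread}. We have $1\le\rho(D)\le\kappa(D)\le\sigma(D)$, where the middle inequality follows by telescoping along a shortest path. Each of the conditions $\rho(D)=1$ and $\kappa(D)=1$ says that the semi-metric $D$ is a metric.

\subsection{The DTW- and the TWI-Distance}

A \emph{time series} $x$ is a non-empty finite sequence of reals, and $|x|$ is its length. A \emph{warping path} for $x$ and $y$ leads from the cell $(1,1)$ to the cell $(|x|,|y|)$ by steps $(1,0)$, $(0,1)$, and $(1,1)$. It has fewer than $|x|+|y|$ cells. The cell $(a,t)$ \emph{matches} position $a$ of $x$ to position $t$ of $y$ at \emph{cost} $(x_a-y_t)^2$. The dtw-distance is
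\[
\dtw(x,y)=\min_p\Big(\sum_{(a,t)\in p}(x_a-y_t)^2\Big)^{1/2},
\]
where $p$ ranges over all warping paths. For fixed lengths, $\dtw$ is continuous in $x$ and $y$.

An \emph{expansion} of $x$ replaces each element of $x$ by one or more copies. We call $x$ \emph{irreducible} if neighboring elements differ. Every $x$ is an expansion of a unique irreducible series $x^*$, its \emph{condensed form}. We use the following facts from \cite[Propositions 2--4 and Theorem 5]{Jain2019}:
\begin{enumerate}
\itemsep0em
\item[(F1)] $\dtw(x,y)=0$ if and only if $x^*=y^*$.
\item[(F2)] If $x'$ is an expansion of $x$, then $\dtw(x',y)\ge\dtw(x,y)$ for all $y$.
\item[(F3)] Let $[x]=\{x':\dtw(x,x')=0\}$. The twi-distance $\dtw^*([x],[y])$, defined as the infimum of $\dtw$ over $[x]\times[y]$, is a semi-metric and equals $\dtw(x^*,y^*)$.
\end{enumerate}

A family $x^1,\dots,x^n$ of time series \emph{realizes} $D$ if $\dtw(x^i,x^j)=D_{ij}$ for all $i,j$. The \emph{length} of the family is $\max_i|x^i|$. We write $\ell(D)$ for the least length of a realization of $D$, and $\ell^*(D)$ for the least length of a realization by irreducible series. Clearly, $\ell(D)\le\ell^*(D)$. By (F3), realizing a semi-metric by irreducible series is the same as embedding it isometrically into the twi-space.

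\subsection{Realizable Matrices}\label{subsec:realizable}

The following theorem answers the first question.

\begin{theorem}\label{thm:characterization}
A dissimilarity matrix $D$ has a realization if and only if the relation $D_{ij}=0$ is transitive. Every finite semi-metric has a realization by irreducible series.
\end{theorem}

We derive Theorem~\ref{thm:characterization} from a quantitative statement.

\begin{theorem}\label{thm:distortion}
Every dissimilarity matrix $D$ of order $n$ satisfies
\[
\tfrac12\,\rho(D)^2\;\le\;\ell(D)\;\le\;270\,n^2\rho(D)^2 .
\]
If $D$ is a semi-metric, then the upper bound also holds for $\ell^*(D)$.
\end{theorem}

The lower bound is essentially the known approximation by a path metric \cite{Conradi2024}. The upper bound says that, up to a factor $O(n^2)$, nothing else stands in the way of a short realization.

The difficulty is that two series at distance zero must be given unrelated distances to the other series. By (F1), only the numbers of replications can tell them apart. The next example shows how replications can change a single entry of a distance matrix.

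\begin{example}\label{ex:switch}
Let $a_p=(0,1,\dots,1)$ contain $p\ge1$ ones, and let $b_q=(1,0,\dots,0)$ contain $q\ge1$ zeros. Lemma~\ref{lem:switch} gives
\[
\dtw(a_p,b_q)^2=1+\min(p,q).
\]
Consider a family that consists of copies of $a_1$ and $b_1$. Expanding one copy of $a_1$ to $a_p$ changes no distance. If $p\ge 2$ and we also expand one copy of $b_1$ to $b_p$, then exactly one distance grows.
\end{example}

The proof of Theorem~\ref{thm:distortion} joins $a_1$ to $b_1$ by a Lipschitz curve of time series whose distances to $a_p$ and $b_q$ do not depend on $p$ and $q$. This allows us to place such a switch around every point and at every scale.

\subsection{The Worst-Case Length}\label{subsec:length}

Metrics have much shorter realizations than Theorem~\ref{thm:distortion} guarantees.

\begin{theorem}\label{thm:linear}
Every semi-metric $D$ of order $n$ is realized by strictly increasing time series of common length $n+\lceil4n\,\kappa(D)^2\rceil$. In particular, $\ell^*(D)\le5n$ for every metric $D$.
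\end{theorem}

The starting point is Fr\'echet's embedding \cite{Frechet1910}, which describes a point by its distances to all $n$ points. We let the $i$-th series dwell on its own $i$-th coordinate for a long time. Between the $i$-th and the $j$-th series, the coordinates $i$ and $j$ then outweigh all others, and both report the desired distance. Brouwer's fixed-point theorem removes the remaining error, as it does in constructions of equilateral sets in normed spaces \cite{Swanepoel2008}.

The next result shows that the dependence on $n$ is optimal in both Theorem~\ref{thm:distortion} and Theorem~\ref{thm:linear}.

\begin{theorem}\label{thm:jump}
Let $n\ge2$ and $\varepsilon>0$.
\begin{enumerate}
\itemsep0em
\item There is a metric $D$ of order $n$ with $\ell(D)\ge n/2$.
\item There is a semi-metric $D$ of order $n$ with $\rho(D)\le1+\varepsilon$ and $\ell(D)>n^2/8$.
\end{enumerate}
\end{theorem}

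The semi-metrics in the second part consist of two very tight clusters. If the spread is at most $\sigma$, then Theorem~\ref{thm:linear} gives length $O(n\sigma^2)$. One might hope for $O(n+\sigma^2)$, with length $n$ to provide enough parameters and length $\sigma^2$ to violate the triangle inequality. However, the two requirements multiply.

\begin{theorem}\label{thm:spread}
There is a constant $c>0$ such that for all $n\ge2$ and $\sigma\ge2$ some semi-metric $D$ of order $n$ with off-diagonal entries in $\{1,\sigma\}$ satisfies
\[
\ell(D)\;\ge\;c\,\frac{\min(n\sigma^2,\,n^2)}{\log n}.
\]
\end{theorem}

The proof considers series of length at most $L$ within distance one of a common reference series. We describe each of them by $O(1+L/\sigma^2)$ pieces of the reference series or single values. These descriptions suffice to tell distance $1$ from distance $\sigma$, and counting them gives the bound.

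\section{Peculiarities that Persist for the TWI-Distance}\label{sec:peculiarities}

This section presents two consequences for distance-based methods.

\subsection{The Nearest-Neighbor Rule}

Expanding a prototype can shrink its Voronoi cell under the dtw-distance \cite[Section 3]{Jain2019}. The next example shows that the effect of expansions can be completely arbitrary, and that the twi-distance removes it only at distance exactly zero.

\begin{example}
Divide $[n]$ into prototypes and queries. For every query, prescribe any ranking of the prototypes, and encode it by distances in $[1,2]$. Let all distances within each of the two groups be $\eta\in[0,1]$. The resulting matrix has distortion at most two. By Theorem~\ref{thm:distortion}, it is realized with length at most $1080\,n^2$.

For $\eta=0$, all prototypes have one condensed form and all queries have another. Still, every query ranks the prototypes as prescribed. For $\eta>0$, the series can be chosen irreducible. Then the same rankings occur under the twi-distance, although both groups have arbitrarily small diameter and the length stays bounded.
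\end{example}

\subsection{Transformed Distances and Kernels}\label{subsec:transforms}

A common attempt to obtain a metric or a kernel is to apply a function to the distance. The Gaussian function of the dtw-distance is known not to be positive semi-definite \cite{Lei2007}. On the whole twi-space, only degenerate functions succeed.

\begin{proposition}\label{prop:transforms}
Let $f:[0,\infty)\to\R$.
\begin{enumerate}
\itemsep0em
\item Suppose that $f(0)=0$ and $f(t)>0$ for $t>0$. Then $f\circ\dtw^*$ is a metric if and only if $f(t)\le2f(s)$ for all $s,t>0$.
\item The kernel $f\circ\dtw^*$ is positive semi-definite if and only if $f$ equals a constant $\gamma$ on $(0,\infty)$ with $0\le\gamma\le f(0)$.
\end{enumerate}
\end{proposition}

\section{Conclusion}\label{sec:conclusion}

The twi-space contains every finite semi-metric space. A guarantee that holds for all twi-distance matrices therefore holds for all finite semi-metrics, and any stronger guarantee has to use further information such as the length of the series. Length $5n$ already produces every metric on $n$ points. Quadratic length is necessary and sufficient to produce all semi-metrics within any fixed factor $\rho>1$ of a metric.

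Two gaps remain. Theorem~\ref{thm:distortion} is tight in $n$ for fixed $\rho>1$ and tight in $\rho$ for fixed $n$, but we have not determined the joint dependence. Theorem~\ref{thm:spread} matches Theorem~\ref{thm:linear} up to a logarithmic factor only for $\sigma=O(\sqrt n)$. In addition, our results concern unconstrained warping paths, and we have not studied band constraints.

\appendix
\section{Realizations in DTW- and TWI-Spaces}

Section~\ref{app:tools} provides general tools. Sections~\ref{app:linear} and~\ref{app:switch} construct realizations, Sections~\ref{app:parameters} and~\ref{app:counting} prove the worst-case lower bounds, and Section~\ref{app:transforms} treats transformed distances. We write $D^2$ for the entrywise square of $D$. The \emph{cost matrix} of a family $x^1,\dots,x^n$ has the entries $\dtw(x^i,x^j)^2$.

\subsection{Sums and Limits of Realizations}\label{app:tools}

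Multiplying all series of a family by $\sqrt\alpha$ multiplies the cost matrix by $\alpha\ge0$. Cost matrices can also be added, by a separation argument that is standard in hardness reductions such as \cite{Bringmann2015}.

\begin{lemma}\label{lem:sum}
Let the families $(x^i)$ and $(y^i)$ have cost matrices $A$ and $B$. Then $A+B$ is the cost matrix of a family $(z^i)$ with $|z^i|=|x^i|+|y^i|$. If all $x^i$ and $y^i$ are irreducible (strictly increasing), then so are all $z^i$.
\end{lemma}

\begin{proof}
Add a common constant to all elements of all $y^i$, so that each of them exceeds each element of each $x^j$ by more than $\max_{k,l}(A_{kl}+B_{kl})^{1/2}$. This does not change $B$. Let $z^i$ be the concatenation of $x^i$ and $y^i$. Joining two optimal paths gives $\dtw(z^i,z^j)^2\le A_{ij}+B_{ij}$. Hence, an optimal path for $z^i$ and $z^j$ never matches the first part of one series to the second part of the other. It therefore consists of a path for $x^i,x^j$ followed by a path for $y^i,y^j$, and equality follows. The last claim holds by construction.
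\end{proof}

\begin{lemma}\label{lem:bounded}
If $\ell(D)\le L$ and all entries of $D$ are at most $T>0$, then $D$ has a realization of length at most $L$ with elements in $[0,nLT]$. Moreover, the set of matrices $D$ of order $n$ with $\ell(D)\le L$ is closed.
\end{lemma}

\begin{proof}
Sort the at most $nL$ values that occur in a realization. Shrink every gap larger than $T$ between consecutive values to $T$, and translate the smallest value to zero. No cell cost increases, and every cell whose cost changes still costs at least $T^2$. Hence, the distances are unchanged.

A convergent sequence of matrices is bounded. If each of them has a realization of length at most $L$, we may thus assume that all elements lie in one compact interval. Along a subsequence, the $n$ lengths are constant and all elements converge. By continuity, the limit family realizes the limit matrix.
\end{proof}

\subsection{Realizations of Linear Length}\label{app:linear}

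\paragraph*{Section~\ref{subsec:length}, Theorem~\ref{thm:linear}.}
A semi-metric $D$ of order $n$ with $\kappa=\kappa(D)$ is realized by strictly increasing series of length $n+\lceil4n\kappa^2\rceil$.

\begin{proof}
Let $M=\lceil4n\kappa^2\rceil+1$ and $\lambda=2(M-1)\ge8n\kappa^2$. For small $\eta>0$, define a semi-metric $H$ by $H_{ij}^2=D_{ij}^2-\eta$ for $i\ne j$, and put $K=\kappa(H)\ge1$. As $\eta\to0$, we have $K\to\kappa$. Since $2<\frac{16}{3}\kappa^2$, we can fix $\eta$ such that
\begin{equation}\label{eq:slack}
\tfrac83(n-2)K^2+2\;\le\;\tfrac83\,n\kappa^2\;\le\;\lambda/3 .
\end{equation}

Let $\mathcal E$ be the set of pseudo-metrics $E$ of order $n$ with $E\le H/\sqrt3$. This set is non-empty, compact, and convex. For $E\in\mathcal E$ define
\[
U_{ij}=\sqrt{H_{ij}^2-E_{ij}^2}
\qquad\text{and}\qquad
\Gamma(E)_{ij}=\Big(\frac1\lambda\sum_{k=1}^n(U_{ki}-U_{kj})^2\Big)^{1/2}.
\]
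The map $\Gamma$ is continuous. The matrix $\Gamma(E)$ consists of Euclidean distances, so it is a pseudo-metric. We show that it belongs to $\mathcal E$.

On the convex cone $0\le e\le h/\sqrt3$, away from its apex, the partial derivatives of $\sqrt{h^2-e^2}$ in $h$ and $e$ are bounded in absolute value by $\sqrt{3/2}$ and $1/\sqrt2$, respectively. We have $|H_{ki}-H_{kj}|\le KH_{ij}$ and $|E_{ki}-E_{kj}|\le E_{ij}\le H_{ij}/\sqrt3$. For distinct $i,j,k$ this gives
\[
|U_{ki}-U_{kj}|\le\frac{3K+1}{\sqrt6}\,H_{ij}\le\sqrt{\tfrac83}\,KH_{ij}.
\]
For $k\in\{i,j\}$ we have $|U_{ki}-U_{kj}|=U_{ij}\le H_{ij}$. Now \eqref{eq:slack} yields $\Gamma(E)_{ij}^2\le H_{ij}^2/3$. Thus, $\Gamma$ maps $\mathcal E$ into itself and has a fixed point $E$ by Brouwer's theorem. We fix this $E$ and the corresponding $U$.

Choose a strictly increasing series $w$ of length $M$ with $\sum_aw_a=0$ and $\sum_aw_a^2=\eta/2$. Its squared distance to a one-element series $(v)$ is $Mv^2+\eta/2$. For each $k\in[n]$, form the family whose $k$-th member is $w$ and whose $i$-th member is $(U_{ki}/\sqrt\lambda)$ for $i\ne k$. Add these $n$ families by Lemma~\ref{lem:sum}. We obtain strictly increasing series $x^i$ of length $n-1+M$. For $i\ne j$, they satisfy
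\begin{align*}
\dtw(x^i,x^j)^2
&=\frac{2M}{\lambda}\,U_{ij}^2+\eta+\frac1\lambda\sum_{k\ne i,j}(U_{ki}-U_{kj})^2\\
&=\frac{2(M-1)}{\lambda}\,U_{ij}^2+\eta+\Gamma(E)_{ij}^2
\;=\;U_{ij}^2+\eta+E_{ij}^2\;=\;D_{ij}^2 .\qedhere
\end{align*}
\end{proof}

\subsection{Switches and General Realizations}\label{app:switch}

Let $a_p$ and $b_q$ be as in Example~\ref{ex:switch}. Define a continuous curve $g:[0,2]\to\R^4$ by
\[
g(t)=(t,\,0,\,1,\,1-t)\quad\text{for }t\le1,
\qquad
g(t)=(1,\,t-1,\,1,\,0)\quad\text{for }t\ge1 .
\]
Put $h(0)=a_1$, $h(2)=b_1$, and $h(t)=g(t)$ for $0<t<2$.

\begin{lemma}\label{lem:switch}
For all $p,q\ge1$ and $s,t\in[0,2]$ we have
\begin{enumerate}
\itemsep0em
\item $\dtw(a_p,b_q)^2=1+\min(p,q)$,
\item $\dtw(a_p,h(t))=\dtw(a_1,h(t))$ and $\dtw(b_q,h(t))=\dtw(b_1,h(t))$,
\item $\dtw(h(s),h(t))\le\sqrt2\,|s-t|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Index rows by $a_p$ and columns by $b_q$. The cell $(1,1)$ costs one, the other cells of the first row and the first column cost zero, and all remaining cells cost one. Consider the last cell of a path that lies in the first row or the first column. If it lies in the first column, the path still has to visit $q$ columns. Otherwise, it still has to visit $p$ rows. Hence, the path costs at least $1+\min(p,q)$. The two paths along the border of the grid cost $1+p$ and $1+q$.

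(2) For $t\in\{0,2\}$ the claim follows from (1) and (F1). Let $0<t<2$ and $y=h(t)$. By (F2), replications cannot decrease the distance. So it suffices to find an optimal path for $a_1$ and $y$ that matches the second element of $a_1$ to an equal element of $y$, and likewise for $b_1$. The additional copies can then be matched to that element at no cost.

For a series of length two, some optimal path matches its first element to a prefix of $y$ of length $1$, $2$, or $3$, and its second element to the complementary suffix. Indeed, if a path matches a position of $y$ to both elements, then one of these two cells can be deleted.

For $a_1=(0,1)$, the prefix of length $2$ is cheaper than that of length $3$, because $y_3=1$. So $y_3$ belongs to the suffix, as required. For $b_1=(1,0)$ and $t\ge1$, the suffix contains $y_4=0$. For $b_1$ and $t\le1$, the elements $(y_2,y_3)=(0,1)$ contribute the costs $1$, $2$, and $1$ for the three prefix lengths, and the contributions of $y_1$ and $y_4$ are fixed. So the prefix of length $1$ is optimal, and its suffix contains $y_2=0$.

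(3) The series $g(t)$ is an expansion of $h(t)$ for every $t$. By (F2) and the diagonal path, we have $\dtw(h(s),h(t))\le\|g(s)-g(t)\|_2\le\sqrt2\,|s-t|$.
\end{proof}

\paragraph*{Section~\ref{subsec:realizable}, Theorem~\ref{thm:distortion}.}
Let $D$ have order $n$ and distortion $\rho$. Then $\rho^2/2\le\ell(D)\le270\,n^2\rho^2$. If $D$ is a semi-metric, then $\ell^*(D)\le270\,n^2\rho^2$.

\begin{proof}
\emph{Lower bound.} The discrete Fr\'echet distance $F(x,y)=\min_p\max_{(a,t)\in p}|x_a-y_t|$ satisfies the triangle inequality \cite{Eiter1994}. For series of length at most $L$ we have $F\le\dtw\le\sqrt{2L}\,F$. Hence, $\rho^2\le2\,\ell(D)$.

For the upper bounds, we may assume that $\rho<\infty$ and $D\ne0$. Fix a pseudo-metric $d$ with $d\le D\le\rho\,d$.

\medskip\noindent
\emph{Step 1: One center and one scale.} For $k\in[n]$ and $r\in\{2^z:z\in\mathbb Z\}$, let
\[
J(k,r)=\{j>k\,:\,r\le d_{kj}<2r\}.
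\]
Let $I$ be the finite set of pairs $(k,r)$ with $J(k,r)\ne\emptyset$. For every $k<j$ with $d_{kj}>0$ there is exactly one $r$ with $j\in J(k,r)$.

Fix $(k,r)\in I$ and write $J=J(k,r)$. Let $c_r(v)$ be the point of $[r/2,r]$ closest to $v$, and put $t_i=4c_r(d_{ki})/r-2\in[0,2]$. Then $t_k=0$, and $t_j=2$ for all $j\in J$. Let $N^{k,r}$ be the cost matrix of the family $(r\cdot h(t_i))_{i\in[n]}$. Lemma~\ref{lem:switch}(3) gives
\begin{equation}\label{eq:base}
N^{k,r}_{ij}\le32\,\big(c_r(d_{ki})-c_r(d_{kj})\big)^2 .
\end{equation}
Let $m=(m_j)_{j\in J}$ be a vector of non-negative integers. In this family, replace the $k$-th member by $r\cdot a_{1+\max m}$ and the $j$-th member by $r\cdot b_{1+m_j}$ for each $j\in J$. Distances within $J$ remain zero. By Lemma~\ref{lem:switch}(2), distances that involve an index outside $J\cup\{k\}$ do not change. By Lemma~\ref{lem:switch}(1), the new cost matrix is therefore
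\[
Q^{k,r}(m)=N^{k,r}+r^2\sum_{j\in J}m_jZ^{kj},
\]
where $Z^{kj}$ has ones at $(k,j)$ and $(j,k)$ and zeros elsewhere.

\medskip\noindent
\emph{Step 2: The total base cost.} The intervals $[r/2,r]$ have disjoint interiors. Hence,
\[
\sum_r|c_r(d_{ki})-c_r(d_{kj})|\le|d_{ki}-d_{kj}|\le d_{ij}
\]
for every $k$. Together with \eqref{eq:base}, this shows that
\[
B:=\frac1{32n}\sum_{(k,r)\in I}N^{k,r}\;\le\;d^2\;\le\;D^2 .
\]

\medskip\noindent
\emph{Step 3: Adjusting the entries.} For $(k,r)\in I$ and $j\in J=J(k,r)$, put
\[
\mu_j=\frac{64n\,(D_{kj}^2-B_{kj})}{r^2}.
\]
From Step 2 and $D_{kj}\le2\rho r$ we get $0\le\mu_j\le256\,n\rho^2$. Let $m=\lfloor\mu\rfloor$ componentwise. By Carath\'eodory's theorem, the vector $\mu-m\in[0,1]^J$ is a convex combination $\sum_\nu\alpha_\nu m^\nu$ of at most $|J|+1$ vectors $m^\nu\in\{0,1\}^J$. Then
\[
\frac1{64n}\Big(Q^{k,r}(m)+\sum_\nu\alpha_\nu Q^{k,r}(m^\nu)\Big)
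=\frac{N^{k,r}}{32n}+\sum_{j\in J}(D_{kj}^2-B_{kj})\,Z^{kj}.
\]
Sum this identity over $(k,r)\in I$. An entry with $d_{kj}>0$ becomes $D_{kj}^2$. An entry with $d_{kj}=0$ becomes $B_{kj}=0=D_{kj}^2$. So $D^2$ is a non-negative combination of cost matrices, and Lemma~\ref{lem:sum} yields a realization of $D$.

We have added at most $\sum_{(k,r)\in I}(|J(k,r)|+2)\le3\binom n2$ families. Apart from the replications given by the vectors $\lfloor\mu\rfloor$, each family contributes at most four elements to each series. An index belongs to $n-1$ pairs, and each pair accounts for at most $256\,n\rho^2$ of its replications. Consequently,
\begin{equation}\label{eq:262}
\ell(D)\le12\tbinom n2+256\,n(n-1)\rho^2\le262\,n^2\rho^2 .
\end{equation}

\medskip\noindent
\emph{Step 4: Irreducibility.} Let $D$ be a semi-metric, and define $H$ by $H_{ij}^2=D_{ij}^2-\eta$ for $i\ne j$. For small $\eta>0$ we have $\frac{262}{263}D^2\le H^2\le D^2$ and hence $262\,\rho(H)^2\le263\,\rho^2$. By \eqref{eq:262}, $H$ has a realization of length at most $263\,n^2\rho^2$. Irreducible series are dense among the series of a given length. A small perturbation thus gives an irreducible family whose cost matrix $A$ satisfies $|A_{ij}-H_{ij}^2|\le\eta/2$.

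The off-diagonal entries of $D^2-A$ lie in $[\eta/2,3\eta/2]$. Their square roots differ by a factor less than two and therefore form a metric. Theorem~\ref{thm:linear} realizes this metric by irreducible series of length $5n$. Adding both families by Lemma~\ref{lem:sum} gives $\ell^*(D)\le263\,n^2\rho^2+5n\le270\,n^2\rho^2$.
\end{proof}

\paragraph*{Section~\ref{subsec:realizable}, Theorem~\ref{thm:characterization}.}
A dissimilarity matrix is realizable if and only if its zero entries define a transitive relation. Semi-metrics are realizable by irreducible series.

\begin{proof}
Transitivity is necessary by (F1). If it holds, then the shortest-path distance of $D$ vanishes exactly where $D$ does. Hence, $\rho(D)$ is finite and Theorem~\ref{thm:distortion} applies. This includes all semi-metrics.
\end{proof}

\subsection{Counting Parameters}\label{app:parameters}

\begin{lemma}\label{lem:parameters}
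If $N$ entries of $D$ are algebraically independent over $\mathbb Q$, then at least $N+1$ distinct values occur in every realization of $D$.
\end{lemma}

\begin{proof}
Suppose that $v$ distinct values occur. After a translation, one of them is zero. Each $D_{ij}^2$ is the cost of a path and hence an integer polynomial in the other $v-1$ values. So the entries of $D$ generate a field of transcendence degree at most $v-1$.
\end{proof}

\paragraph*{Section~\ref{subsec:length}, Theorem~\ref{thm:jump}.}
Some metric of order $n$ has $\ell(D)\ge n/2$. For every $\varepsilon>0$, some semi-metric of order $n$ has $\rho(D)\le1+\varepsilon$ and $\ell(D)>n^2/8$.

\begin{proof}
Any $\binom n2$ algebraically independent numbers in $[1,2]$ define a metric $D$. Lemma~\ref{lem:parameters} gives $n\,\ell(D)>\binom n2$. Since $\ell(D)$ is an integer, we get $\ell(D)\ge n/2$.

For the second claim, divide $[n]$ into two groups of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. As distances between the groups, fix $\lfloor n^2/4\rfloor$ algebraically independent numbers in $[1,1+\varepsilon]$. Let $D(\eta)$ be the matrix in which all off-diagonal distances within the groups equal $\eta\in[0,1]$. Replacing the distances between the groups by one gives a pseudo-metric, so $\rho(D(\eta))\le1+\varepsilon$.

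In a realization of $D(0)$ of length $L$, the series of each group have a common condensed form by (F1). Thus, at most $2L$ distinct values occur. Lemma~\ref{lem:parameters} gives $2L\ge\lfloor n^2/4\rfloor+1$, and hence $\ell(D(0))>n^2/8$. By Lemma~\ref{lem:bounded}, this inequality also holds for all matrices sufficiently close to $D(0)$. In particular, it holds for the semi-metric $D(\eta)$ if $\eta>0$ is small.
\end{proof}

\subsection{Counting Descriptions}\label{app:counting}

We compare the number of graphs with the number of possible descriptions, as in dimension bounds for metric embeddings \cite{Matousek1996}. The ideas of rounding to a grid and of shortening runs come from the communication protocols of Braverman et al.\ \cite{Braverman2019}. Those protocols are randomized and treat sums of absolute differences. We need a deterministic description for squared differences, and we obtain it by rounding along a warping path to a reference series.

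For $\tau>0$, let $\dtw_\tau$ be defined like $\dtw$, but with the cell cost $\max(|x_a-y_t|-\tau,0)^2$. Let $\theta>0$ and $R\in\N$. We call $x'$ a \emph{$(\theta,R)$-sketch} of $x$ if we can replace each element of $x'$ by at least one and at most $R$ copies so that the result $\hat x$ has length $|x|$ and satisfies $|\hat x_a-x_a|\le4\theta$ for all $a$.

\begin{lemma}\label{lem:sketch-distance}
Let $x'$ and $y'$ be $(\theta,R)$-sketches of series $x$ and $y$ of length at most $L$. Then
\[
\dtw_{8\theta}(x',y')\;\le\;\dtw(x,y)\;\le\;\sqrt R\;\dtw_{8\theta}(x',y')+16\,\theta\sqrt{2L}.
\]
\end{lemma}

\begin{proof}
Put $\tau=8\theta$. For every cell, the number $e=\max(|\hat x_a-\hat y_t|-\tau,0)$ satisfies $e\le|x_a-y_t|\le e+2\tau$. A path has fewer than $2L$ cells, so Minkowski's inequality gives
\[
\dtw_\tau(\hat x,\hat y)\le\dtw(x,y)\le\dtw_\tau(\hat x,\hat y)+2\tau\sqrt{2L}.
\]
A path for two expansions projects to a path for the original series after deleting repeated cells. Hence, expansions do not decrease $\dtw_\tau$, and $\dtw_\tau(x',y')\le\dtw_\tau(\hat x,\hat y)$.

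Let $x''$ and $y''$ contain exactly $R$ copies of each element of $x'$ and $y'$. Given a path for $x'$ and $y'$, go diagonally from $(1,1)$ to $(R,R)$ and then perform each step of the given path $R$ times. This is a path for $x''$ and $y''$ with $R$ times the cost. Since $x''$ and $y''$ are expansions of $\hat x$ and $\hat y$, we obtain $\dtw_\tau(\hat x,\hat y)\le\dtw_\tau(x'',y'')\le\sqrt R\,\dtw_\tau(x',y')$.
\end{proof}

We write $\langle v\rangle=\theta\lfloor v/\theta\rfloor$. A \emph{factor} of a series is a non-empty contiguous subsequence.

\begin{lemma}\label{lem:sketch-size}
Let $z$ be a series of length at most $L$. There is a series $z'$ of length at most $L$, with elements of the form $\langle z_t\rangle$, that has the following property. Every $x$ with $|x|\le L$ and $\dtw(x,z)\le1$ has a $(\theta,R)$-sketch that is a concatenation of at most
\[
1+L/R+5/\theta^2
\]
pieces, each of which is a factor of $z'$ or a single value $\langle x_a\rangle$.
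\end{lemma}

\begin{proof}
Put $t_1=1$. As long as possible, let $t_{b+1}$ be the first position $t>t_b$ with $|z_t-z_{t_b}|>2\theta$. This cuts the positions of $z$ into consecutive \emph{blocks}, where block $b$ starts at its \emph{leader} $t_b$. Define $z'_b=\langle z_{t_b}\rangle$.

Fix an optimal path for $x$ and $z$. Call a cell $(a,t)$ of this path \emph{large} if $|x_a-z_t|>\theta$. There are at most $1/\theta^2$ large cells. A position of $x$ is \emph{bad} if it occurs in a large cell, and \emph{good} otherwise. The \emph{label} $\beta(a)$ of a good position $a$ is the block that contains the last position matched to $a$. Labels are non-decreasing in $a$. Put $\hat x_a=z'_{\beta(a)}$ for good $a$, and $\hat x_a=\langle x_a\rangle$ for bad $a$. In both cases, $|\hat x_a-x_a|\le\theta+2\theta+\theta$.

Call a block \emph{missed} if it is not a label. We bound the number of missed blocks. The positions matched to $a$ form an interval. If this interval contains two consecutive leaders, then one of the two cells is large. Hence, a good position matched to $t_b$ has label $b$. The leader of a missed block is therefore matched to a bad position. A bad position matched to $k$ leaders occurs in at least $\max(1,\lfloor k/2\rfloor)\ge k/3$ large cells. So at most $3/\theta^2$ blocks are missed.

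A \emph{run} is a maximal interval of good positions with a common label. We obtain $x'$ from $\hat x$ by keeping all bad positions and $\lceil m/R\rceil$ positions of each run of length $m$. Then $x'$ is a $(\theta,R)$-sketch of $x$. Cut $x'$ between any two neighbors, unless both are good and the label increases by exactly one. Each piece is a factor of $z'$ or a single bad element. There are three kinds of cuts:
\begin{enumerate}
\itemsep0em
\item Cuts next to a bad position. There are at most $2/\theta^2$ of them.
\item Cuts within a run. There are $\sum(\lceil m/R\rceil-1)\le L/R$ of them, where the sum is over all runs.
\item Cuts between good positions where the label increases by at least two. Since labels are monotone, each such cut skips a missed block, and different cuts skip different blocks. There are at most $3/\theta^2$ of them.
\end{enumerate}
Adding the three bounds proves the claim.
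\end{proof}

\paragraph*{Section~\ref{subsec:length}, Theorem~\ref{thm:spread}.}
For $\sigma\ge2$, some semi-metric $D$ of order $n$ with off-diagonal entries in $\{1,\sigma\}$ has $\ell(D)\ge c\min(n\sigma^2,n^2)/\log n$.

\begin{proof}
For a graph $G$ on $[n-1]$, define a semi-metric $D^G$ as follows. Distinct $i,j\in[n-1]$ have distance $1$ if they are adjacent and distance $\sigma$ otherwise. The point $n$ has distance $1$ to all other points. Let $L=\max_G\ell(D^G)$. We may assume that $L\le n^2$. Put
\[
\theta=\frac{\sigma}{50\sqrt L}
\qquad\text{and}\qquad
R=\lfloor\sigma^2/4\rfloor\ge\sigma^2/8 .
\]
For each $G$, Lemma~\ref{lem:bounded} provides a realization $x^1,\dots,x^{n-1},z$ of $D^G$ with length at most $L$ and elements in $[0,nL\sigma]$. Lemma~\ref{lem:sketch-size} gives a series $z'$ and sketches $y^1,\dots,y^{n-1}$ of $x^1,\dots,x^{n-1}$. Each sketch has at most $1+12508\,L/\sigma^2$ pieces.

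The sketches determine $G$. Indeed, if $i$ and $j$ are adjacent, then $\dtw_{8\theta}(y^i,y^j)\le1$ by Lemma~\ref{lem:sketch-distance}. Conversely, if $i\ne j$ and $\dtw_{8\theta}(y^i,y^j)\le1$, then the same lemma gives
\[
\dtw(x^i,x^j)\le\frac\sigma2+\frac{16\sqrt2}{50}\,\sigma<\sigma,
\]
so $i$ and $j$ are adjacent.

We count the possible descriptions. The interval $[0,nL\sigma]$ contains at most $50\,nL^{3/2}+1\le51\,n^4$ multiples of $\theta$. The series $z'$ has at most $L^2\le n^4$ factors. Allowing a blank symbol for padding, there are at most $53\,n^4$ choices for each of the $L$ elements of $z'$ and for each piece of each sketch. Different graphs have different descriptions, so
\[
\binom{n-1}2\le\Big(L+n+\frac{12508\,nL}{\sigma^2}\Big)\log_2(53\,n^4).
\]
For $n$ above an absolute constant, this implies $L\,(1+n/\sigma^2)\ge c'n^2/\log n$ with an absolute constant $c'>0$. Since $n^2/(1+n/\sigma^2)\ge\frac12\min(n^2,n\sigma^2)$, the claim follows. For the finitely many remaining $n$, it follows from $L\ge1$ after decreasing $c$.
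\end{proof}

\subsection{Transformed Distances}\label{app:transforms}

\paragraph*{Section~\ref{subsec:transforms}, Proposition~\ref{prop:transforms}.}
If $f(0)=0$ and $f$ is positive elsewhere, then $f\circ\dtw^*$ is a metric exactly when $f(t)\le2f(s)$ for all $s,t>0$. For any $f$, the kernel $f\circ\dtw^*$ is positive semi-definite exactly when $f$ is a constant $\gamma\in[0,f(0)]$ on $(0,\infty)$.

\begin{proof}
By Theorem~\ref{thm:characterization}, the twi-space contains a triangle with sides $s,s,t$ for all $s,t>0$. Hence, $f(t)\le2f(s)$ is necessary for a metric. It is also sufficient, because it gives $f(t)\le2\min(f(s),f(s'))\le f(s)+f(s')$ for all $s,s',t>0$.

Suppose that $f\circ\dtw^*$ is positive semi-definite. By Theorem~\ref{thm:characterization}, there are two groups of $m$ points each, with distance $s>0$ within the groups and distance $t>0$ between them. Evaluating the quadratic form at the weights $+1$ on one group and $-1$ on the other gives
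\[
f(0)+(m-1)f(s)-mf(t)\ge0 .
\]
Letting $m\to\infty$ yields $f(s)\ge f(t)$. Since $s$ and $t$ are arbitrary, $f$ is a constant $\gamma$ on $(0,\infty)$. For such an $f$, the kernel matrix of $m\ge2$ distinct points has the eigenvalues $f(0)-\gamma$ and $f(0)+(m-1)\gamma$. They are non-negative for all $m$ if and only if $0\le\gamma\le f(0)$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{Braverman2019} V.~Braverman, M.~Charikar, W.~Kuszmaul, D.~P.~Woodruff, and L.~F.~Yang. The one-way communication complexity of dynamic time warping distance. \emph{Symposium on Computational Geometry}, 2019. arXiv:1903.03520.

\bibitem{Bringmann2015} K.~Bringmann and M.~K\"unnemann. Quadratic conditional lower bounds for string problems and dynamic time warping. \emph{Symposium on Foundations of Computer Science}, 2015.

\bibitem{Conradi2024} J.~Conradi, B.~Kolbe, I.~Psarros, and D.~Rohde. Fast approximations and coresets for $(k,\ell)$-median under dynamic time warping. \emph{Symposium on Computational Geometry}, 2024. arXiv:2312.09838.

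\bibitem{Eiter1994} T.~Eiter and H.~Mannila. Computing discrete Fr\'echet distance. Technical Report CD-TR 94/64, TU Vienna, 1994.

\bibitem{Frechet1910} M.~Fr\'echet. Les dimensions d'un ensemble abstrait. \emph{Mathematische Annalen}, 68, 1910.

\bibitem{Jain2019} B.~Jain. Making the dynamic time warping distance warping-invariant. arXiv:1903.01454, 2019.

\bibitem{Kirk2014} W.~Kirk and N.~Shahzad. \emph{Fixed Point Theory in Distance Spaces}. Springer, 2014.

\bibitem{Kuszmaul2019} W.~Kuszmaul. Dynamic time warping in strongly subquadratic time: Algorithms for the low-distance regime and approximate evaluation. \emph{International Colloquium on Automata, Languages, and Programming}, 2019. arXiv:1904.09690.

\bibitem{Lei2007} H.~Lei and B.~Sun. A study on the dynamic time warping in kernel machines. \emph{Conference on Signal-Image Technologies and Internet-Based System}, 2007.

\bibitem{Lemire2009} D.~Lemire. Faster retrieval with a two-pass dynamic-time-warping lower bound. \emph{Pattern Recognition}, 42(9), 2009. arXiv:0811.3301.

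\bibitem{Matousek1996} J.~Matou\v{s}ek. On the distortion required for embedding finite metric spaces into normed spaces. \emph{Israel Journal of Mathematics}, 93, 1996.

\bibitem{Swanepoel2008} K.~J.~Swanepoel and R.~Villa. A lower bound for the equilateral number of normed spaces. \emph{Proceedings of the American Mathematical Society}, 136, 2008.
\end{thebibliography}

\end{document}
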